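\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{proposition}{PROPOSITION}[section]
\newtheorem{remark}[proposition]{REMARK}
\newtheorem{lemma}[proposition]{LEMMA}
\newtheorem{theorem}[proposition]{THEOREM}
\newenvironment{proofof}[1]{\begin{proof}[\textbf{Proof of #1}]}{\end{proof}}

\numberwithin{equation}{section}

\title{A short proof of null controllability for the 1D heat equation\\
with interior inverse square potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of Lissy and Lourme: the heat equation on $(-1,1)$ with
potential $c/x^2$, $-\frac14<c<\frac34$, Dirichlet conditions at $\pm1$ and Morancey's transmission
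conditions at $0$, is null controllable in any time $T>0$ from any measurable set of positive
measure. The proof needs no eigenvalue asymptotics and no biorthogonal family. In the variable
$\ln x$, a free solution becomes an entire function, and its values along one turn around the
singularity bound the solution on both sides of the origin. Lagrange interpolation and a telescoping
sum then give observability. The controls obtained are bounded, with cost at most $e^{C/T}$ for
$T\leqslant1$. In the same range of $c$, the argument also covers all real self-adjoint transmission
conditions that couple the two sides, and it recovers the boundary control result of Lissy and Lourme.
\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Statement of the problem and main result}

The subject of this note is the control system
\begin{equation}\label{eq:main}
\left\{
\begin{aligned}
\partial_tf-\partial_{xx}f+\frac{c}{x^2}f&=\mathbf 1_\omega u &&\text{in }(0,T)\times(-1,1),\\
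f(t,-1)=f(t,1)&=0 &&\text{for }t\in(0,T),\\
f(0,\cdot)&=f^0 &&\text{in }(-1,1).
\end{aligned}
\right.
\end{equation}
The control region $\omega\subset(-1,1)$ is measurable, with Lebesgue measure $|\omega|>0$, and it
may lie entirely on one side of the singularity. We take
\[
c=\nu^2-\tfrac14,\qquad \nu\in(0,1),
\]
that is, $-\frac14<c<\frac34$. For $c<-\frac14$ the problem is ill-posed, and for
$c\geqslant\frac34$ the two sides of the origin evolve independently (see \cite{Mor,LL}). Solutions
are required to satisfy the transmission conditions of Morancey \cite{Mor}, recalled in Subsection
\ref{ss:wp}. We write $\norm{\cdot}$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product
of the real space $L^2(-1,1)$.

\begin{theorem}\label{th:main}
Let $\nu\in(0,1)$ and let $\omega\subset(-1,1)$ be measurable with $|\omega|>0$. For every $T>0$ and
every $f^0\in L^2(-1,1)$, some control $u\in L^2((0,T)\times(-1,1))$ steers the solution of
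\eqref{eq:main} to $f(T)=0$. One can even take
\begin{equation}\label{eq:cost}
\norm{u}_{L^\infty((0,T)\times(-1,1))}\leqslant e^{C/\min(T,1)}\norm{f^0},
\end{equation}
where $C$ depends only on $\nu$ and $\omega$.
\end{theorem}

The first assertion is the main theorem of Lissy and Lourme \cite[Theorem 1.1]{LL}. Our contribution
is the proof, of which \eqref{eq:cost} is a by-product.

\begin{remark}
Apart from textbook analysis, the proof uses only the fact that the operator in \eqref{eq:main} is
self-adjoint and non-negative \cite{Mor}, which is what gives a meaning to the statement. Boundary
controls and other transmission conditions are treated in Theorems \ref{th:boundary} and
\ref{th:general}.
\end{remark}

For an inverse square singularity in dimension at least three, null controllability is due to
Vancostenoble and Zuazua \cite{VZ} and to Ervedoza \cite{Erv}. In dimension one, an interior
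singularity disconnects the domain. Morancey \cite{Mor} proved approximate controllability of
\eqref{eq:main} from open sets and left null controllability open. Lissy and Lourme \cite{LL} settled
the question by the moment method, which had been applied to an interior degeneracy in \cite{CFM}.
They locate the eigenvalues among the zeros of Bessel functions, and expand them precisely enough to
separate the even ones from the odd ones. They then show that the condensation index vanishes, apply
a theorem on biorthogonal families, and bound from below the mass of the eigenfunctions on $\omega$.

We need none of these steps. We follow instead a scheme known for parabolic equations with analytic
coefficients: estimate the analyticity of the solution at a fixed time, propagate smallness from
$\omega$, and sum a telescoping series. The closest work in method is that of Escauriaza, Montaner
and Zhang \cite{EMZ}, which builds on \cite{AE,AEWZ}. The telescoping argument comes from Miller
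\cite{Mil} and Phung and Wang \cite{PW}. We also use series of the kind found in the flatness
approach (see \cite{MRR} and its references). The invertibility of the transmission conditions
was already the key to unique continuation in \cite{Mor}.

The obstacle to this scheme is that a free solution $g$ is in general not analytic at $0$, and that
its left half is not the analytic continuation of its right half. We get past it as follows. For $x>0$,
\[
g(\pm x)=x^{\frac12+\nu}P^\pm(x^2)+x^{\frac12-\nu}Q^\pm(x^2),
\]
with $P^\pm$ and $Q^\pm$ entire. The transmission conditions express the $k$-th Taylor coefficients
of $P^-$ and $Q^-$ in terms of those of $P^+$ and $Q^+$. It therefore suffices to estimate $P^+$ and
$Q^+$ \emph{separately}. When $x$ makes a half-turn around $0$ in the complex plane, the two terms
above are multiplied by two different constants, and this separates them.

The rest of this section contains the functional setting and an interpolation lemma. Section
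\ref{s:cont} carries out the idea just described. Section \ref{s:nc} proves Theorem \ref{th:main} and
then turns to boundary controls. Section \ref{s:comments} gathers some comments, and Appendix
\ref{app} deals with other self-adjoint extensions.

\subsection{Well-posedness}\label{ss:wp}

Let $L=-\partial_{xx}+c/x^2$, acting separately on $\{x<0\}$ and on $\{x>0\}$. It annihilates
$|x|^{\sigma_1}$ and $|x|^{\sigma_2}$, where
\[
\sigma_1=\tfrac12+\nu,\qquad\sigma_2=\tfrac12-\nu,\qquad -\tfrac12<\sigma_2<\sigma_1<\tfrac32 .
\]
Consider the functions $g$ on $(-1,1)$ of the form
\begin{equation}\label{eq:dec}
g(\pm x)=g_r(\pm x)+c_1^\pm x^{\sigma_1}+c_2^\pm x^{\sigma_2}\quad(x>0),
\qquad g_r\in H^2(-1,1),\quad g_r(0)=g_r'(0)=0.
\end{equation}
By the Cauchy--Schwarz inequality, $g_r'(x)=O(|x|^{1/2})$ and $g_r(x)=O(|x|^{3/2})$. Hence $g$
determines the vectors $c^\pm(g)=(c_1^\pm,c_2^\pm)\in\R^2$, whose maximum norm we denote by
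$|c^\pm(g)|$. Morancey's operator $A$ is the restriction of $L$ to the space $D(A)$ of functions
\eqref{eq:dec} with $g(-1)=g(1)=0$ and
\begin{equation}\label{eq:trans}
c_1^-+c_2^-=-(c_1^++c_2^+),\qquad \sigma_1c_1^-+\sigma_2c_2^-=\sigma_1c_1^++\sigma_2c_2^+ .
\end{equation}
These conditions are invariant under $x\mapsto-x$. Solved for $c^-$, they read
\begin{equation}\label{eq:M}
c^-(g)=Mc^+(g),\qquad M=\frac1{2\nu}\begin{pmatrix}1&1-2\nu\\-1-2\nu&-1\end{pmatrix}.
\end{equation}

The operator $A$ is self-adjoint and non-negative on $L^2(-1,1)$.\footnote{See \cite[Section 2.1]{Mor},
Proposition 2.1 in the arXiv version. The statement there includes a bounded potential, which does not
affect self-adjointness and appears on both sides of the lower bound.}
The solution of \eqref{eq:main} is, by definition,
\begin{equation}\label{eq:duhamel}
f(t)=e^{-tA}f^0+\int_0^te^{-(t-s)A}\mathbf 1_\omega u(s)\dd s .
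\end{equation}
Since $(t\lambda)^k\leqslant k!\,e^{t\lambda}$ for $\lambda\geqslant0$, the spectral theorem gives
\begin{equation}\label{eq:smooth}
\norm{A^ke^{-tA}g}\leqslant k!\,t^{-k}\norm g,\qquad k\geqslant0,\quad 0<t\leqslant1,\quad g\in L^2(-1,1).
\end{equation}

The letter $C$ denotes positive constants that may change from line to line. They may depend on $\nu$
and on the fixed sets under consideration, but never on the functions, on time, or on the integers $k$
and $N$.

\begin{lemma}\label{lem:domain}
For all $g\in D(A)$,
\begin{equation}\label{eq:graph}
\norm{g_r}_{H^2}+|c^+(g)|\leqslant C(\norm g+\norm{Ag}).
\end{equation}
The space $\V$ of finite linear combinations of eigenfunctions of $A$ is dense in $L^2(-1,1)$.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:domain}}
The map $g\mapsto(g_r,c^+(g))$ identifies $D(A)$ with a closed subspace of $H^2(-1,1)\times\R^2$, so
the left-hand side of \eqref{eq:graph} is a complete norm on $D(A)$. The graph norm is complete too,
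because $A$ is closed. Convergence in either norm implies convergence in $L^2$, so the closed graph
theorem, applied to the identity map, gives \eqref{eq:graph}. By \eqref{eq:graph} and Rellich's
theorem, $D(A)$ embeds compactly in $L^2$. Thus the self-adjoint operator $A$ has an orthonormal basis
of eigenfunctions.
\end{proofof}

\subsection{Generalities on entire functions}

We need one classical fact, an elementary form of propagation of smallness from measurable sets
(compare \cite{Ves,AE}). We include its proof.

\begin{lemma}\label{lem:interp}
Let $E\subset\R$ be bounded and measurable with $|E|>0$, and let $K\subset\C$ be compact. There are
$C,R>0$ such that, for every entire function $F$ and every integer $N\geqslant1$,
\[
\max_K|F|\leqslant e^{CN}\int_E|F|+e^{-N}\max_{|\zeta|=R}|F(\zeta)| .
\]
\end{lemma}

\begin{proofof}{Lemma \ref{lem:interp}}
Choose $\rho$ with $E\cup K\subset\{|z|\leqslant\rho\}$, and put $R=9\rho$ and $\delta=|E|/(4N)$. By
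Chebyshev's inequality, the subset $E'$ of $E$ where $|F|\leqslant\frac2{|E|}\int_E|F|$ has measure at
least $|E|/2$. Fewer than $N$ intervals of length $2\delta$ cannot cover $E'$. We can therefore pick,
one after the other, $N$ points of $E'$ at mutual distances at least $\delta$. Label them
$z_1<\dots<z_N$, so that $|z_p-z_l|\geqslant|p-l|\delta$. For $z\in K$, the residue theorem gives
Lagrange's formula with remainder,
\[
F(z)=\sum_{p=1}^NF(z_p)\prod_{l\neq p}\frac{z-z_l}{z_p-z_l}
+\frac1{2\pi i}\int_{|\zeta|=R}\frac{F(\zeta)}{\zeta-z}\prod_{l=1}^N\frac{z-z_l}{\zeta-z_l}\dd\zeta .
\]
The last term has modulus at most $\frac98\,4^{-N}\max_{|\zeta|=R}|F|$, and
$\frac98\,4^{-N}\leqslant e^{-N}$. The sum has modulus at most $e^{CN}\int_E|F|$, because $z_p\in E'$ and
\[
\sum_{p=1}^N\prod_{l\neq p}\frac{|z-z_l|}{|z_p-z_l|}
\leqslant\sum_{p=1}^N\frac{(2\rho/\delta)^{N-1}}{(p-1)!\,(N-p)!}
=\Big(\frac{16\rho}{|E|}\Big)^{N-1}\frac{N^N}{N!}
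\leqslant\Big(\frac{16\rho}{|E|}\Big)^{N-1}e^N .\qedhere
\]
\end{proofof}

\section{Analytic continuation around the singularity}\label{s:cont}

\subsection{Series expansions at the origin}

Set $\gamma_{1,0}=\gamma_{2,0}=1$ and, for $k\geqslant1$,
\[
\gamma_{1,k}=\prod_{l=1}^k\frac{-1}{4l(l+\nu)},\qquad\gamma_{2,k}=\prod_{l=1}^k\frac{-1}{4l(l-\nu)} .
\]
With $B=8/(1-\nu)$ we have $l^2/B\leqslant4l(l\pm\nu)\leqslant Bl^2$, and therefore
\begin{equation}\label{eq:gamma}
\frac{B^{-k}}{(k!)^2}\leqslant|\gamma_{j,k}|\leqslant\frac{B^k}{(k!)^2},\qquad j=1,2,\quad k\geqslant0 .
\end{equation}

\begin{proposition}\label{prop:series}
For $g\in\V$ and $0<x<1$,
\begin{equation}\label{eq:series}
g(\pm x)=\sum_{j=1}^2\sum_{k\geqslant0}a_{j,k}^\pm\,x^{2k+\sigma_j},
\qquad\text{where}\quad a_{j,k}^\pm=\gamma_{j,k}\,c_j^\pm(A^kg).
\end{equation}
\end{proposition}

\begin{proofof}{Proposition \ref{prop:series}}
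By linearity we may assume that $Ag=\lambda g$. From $Lx^m=(\nu^2-(m-\frac12)^2)x^{m-2}$ we get
$L(\gamma_{j,k}x^{2k+\sigma_j})=\gamma_{j,k-1}x^{2k-2+\sigma_j}$ for $k\geqslant1$. Hence the Frobenius
series
\[
y_j(x)=\sum_{k\geqslant0}\gamma_{j,k}\lambda^kx^{2k+\sigma_j},\qquad j=1,2,
\]
which converge for all $x>0$ by \eqref{eq:gamma}, solve $Ly=\lambda y$. They satisfy
$y_j(x)=x^{\sigma_j}+O(x^{3/2})$ as $x\to0^+$, so they form a basis of solutions. The function
$x\mapsto g(\pm x)$ solves the same equation on $(0,1)$, and comparison with \eqref{eq:dec} shows that
it equals $c_1^\pm(g)y_1+c_2^\pm(g)y_2$. Finally, $\lambda^kc_j^\pm(g)=c_j^\pm(A^kg)$.
\end{proofof}

For $g\in\V$, we substitute $x=e^z$ in the series for the right half of $g$, and define
\[
F_g=F_1+F_2,\qquad F_j(z)=\sum_{k\geqslant0}a_{j,k}^+\,e^{(2k+\sigma_j)z}.
\]
As $g\in\V$, the sequence $c^+(A^kg)$ grows at most geometrically. By \eqref{eq:gamma}, both series
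converge normally on compact subsets of $\C$. Thus $F_g$ is entire, and
\begin{equation}\label{eq:log}
F_g(\ln x)=g(x),\qquad0<x<1 .
\end{equation}

\subsection{Upper and lower bounds for the continuation}

The upper bound follows from the smoothing effect \eqref{eq:smooth}.

\begin{proposition}\label{prop:upper}
For each $R>0$ there is $C_R>0$ such that, if $g^0\in\V$, $0<t\leqslant1$ and $g=e^{-tA}g^0$, then
\[
\max_{|z|=R}|F_g(z)|\leqslant e^{C_R/t}\norm{g^0}.
\]
\end{proposition}

\begin{proofof}{Proposition \ref{prop:upper}}
By \eqref{eq:graph}, \eqref{eq:smooth} and $k+1\leqslant2^k$, we have
$|c^+(A^kg)|\leqslant C\,2^kk!\,t^{-k-1}\norm{g^0}$. With \eqref{eq:gamma}, this gives for $|z|=R$
\[
|F_g(z)|\leqslant C\sum_{k\geqslant0}\frac{(2B)^ke^{(2k+2)R}}{k!\,t^{k+1}}\norm{g^0}
=\frac{Ce^{2R}}t\exp\Big(\frac{2Be^{2R}}t\Big)\norm{g^0}\leqslant e^{C_R/t}\norm{g^0}.\qedhere
\]
\end{proofof}

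The lower bound is the step that crosses the singularity. Although $F_g$ is built from the right half
of $g$ alone, it controls the norm of $g$ on the whole of $(-1,1)$.

\begin{proposition}\label{prop:lower}
There is a compact set $K\subset\C$ such that $\norm g\leqslant C\max_K|F_g|$ for all $g\in\V$.
\end{proposition}

\begin{proofof}{Proposition \ref{prop:lower}}
Define $\xi\in\R$ by $e^{2\xi}=2B^2$. Let $K=\xi+i[0,2\pi]$ and $\mu=\max_K|F_g|$. Since
$F_j(z+i\pi)=e^{i\pi\sigma_j}F_j(z)$, we have
\[
F_g(z+i\pi)-e^{i\pi\sigma_2}F_g(z)=(e^{i\pi\sigma_1}-e^{i\pi\sigma_2})F_1(z),
\]
and the same identity holds with the indices $1$ and $2$ exchanged. Now
$|e^{i\pi\sigma_1}-e^{i\pi\sigma_2}|=2\sin(\pi\nu)>0$. Hence $|F_1|$ and $|F_2|$ are at most
$\mu/\sin(\pi\nu)$ on $\xi+i[0,\pi]$. The functions $y\mapsto e^{2iky}$ are orthogonal on $(0,\pi)$, so
\[
|a_{j,k}^+|\,e^{(2k+\sigma_j)\xi}
=\Big|\frac1\pi\int_0^\pi F_j(\xi+iy)\,e^{-i(2k+\sigma_j)y}\dd y\Big|\leqslant\frac\mu{\sin(\pi\nu)} .
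\]
Thus $|a_{j,k}^+|\leqslant C\mu\,(2B^2)^{-k}$. Next, $A^kg$ belongs to $D(A)$, so
$|c^-(A^kg)|\leqslant C|c^+(A^kg)|$ by \eqref{eq:M}. Using both sides of \eqref{eq:gamma}, we obtain
\[
|a_{j,k}^-|\leqslant CB^{2k}\max\big(|a_{1,k}^+|,|a_{2,k}^+|\big)\leqslant C\mu\,2^{-k}.
\]
Summing \eqref{eq:series} gives $|g(x)|\leqslant C\mu\,|x|^{\sigma_2}$ for $0<|x|<1$. Since
$\sigma_2>-\frac12$, it follows that $\norm g\leqslant C\mu$.
\end{proofof}

\section{Null Controllability}\label{s:nc}

\subsection{Internal Control}

Lemma \ref{lem:interp} links the two bounds of Section \ref{s:cont} and yields an observability
inequality. Theorem \ref{th:main} will follow by duality.

\begin{proposition}\label{prop:obs}
Let $\omega\subset(-1,1)$ be measurable with $|\omega|>0$. There is $C>0$ such that, for
$0<T\leqslant1$, $g^0\in\V$ and $g(t)=e^{-tA}g^0$,
\begin{equation}\label{eq:obs}
\norm{g(T)}\leqslant e^{C/T}\int_0^T\!\!\int_\omega|g| .
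\end{equation}
\end{proposition}

\begin{proofof}{Proposition \ref{prop:obs}}
\textbf{Step 1: one time interval.} After reflecting $x\mapsto-x$ if necessary, we can fix
$\varepsilon>0$ such that $\omega\cap(\varepsilon,1)$ has positive measure. Its image $E$ under the
logarithm is bounded and has positive measure. By \eqref{eq:log},
\[
\int_E|F_{g(s)}|=\int_{\omega\cap(\varepsilon,1)}|g(s,x)|\,\frac{\mathrm dx}x
\leqslant\frac1\varepsilon\int_\omega|g(s)| .
\]
Let $0<s<\tau\leqslant1$. By \eqref{eq:smooth} with $k=0$ and Proposition \ref{prop:lower}, we have
$\norm{g(\tau)}\leqslant C\max_K|F_{g(s)}|$. Apply Lemma \ref{lem:interp} to $F_{g(s)}$, and then
Proposition \ref{prop:upper}. We find $\alpha>0$, depending only on $\nu$ and $\omega$, such that
\[
\norm{g(\tau)}\leqslant e^{\alpha N}\int_\omega|g(s)|+e^{\alpha/s-N}\norm{g(0)}
\qquad\text{for all integers }N\geqslant1 .
\]
Take $N=\lceil(2\alpha+1)/\tau\rceil\leqslant(2\alpha+2)/\tau$ and average over $s\in(\tau/2,\tau)$. For
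these $s$ we have $\alpha/s-N\leqslant-1/\tau$. Since $2/\tau\leqslant e^{2/\tau}$, we get, with
$\beta=\alpha(2\alpha+2)+2$,
\begin{equation}\label{eq:step}
e^{-\beta/\tau}\norm{g(\tau)}-e^{-(\beta+1)/\tau}\norm{g(0)}\leqslant\int_0^\tau\!\!\int_\omega|g| .
\end{equation}

\noindent\textbf{Step 2: telescoping.} Put $t_n=\big(\frac\beta{\beta+1}\big)^nT$ and
$\tau_n=t_n-t_{n+1}$, so that $(\beta+1)/\tau_n=\beta/\tau_{n+1}$. Inequality \eqref{eq:step}, with
$\tau=\tau_n$ and initial datum $g(t_{n+1})\in\V$, becomes
\[
e^{-\beta/\tau_n}\norm{g(t_n)}-e^{-\beta/\tau_{n+1}}\norm{g(t_{n+1})}
\leqslant\int_{t_{n+1}}^{t_n}\int_\omega|g| .
\]
Sum over $n\geqslant0$. As $e^{-\beta/\tau_n}\norm{g(t_n)}\to0$ and $\tau_0=T/(\beta+1)$, we obtain
\eqref{eq:obs} with $C=\beta(\beta+1)$.
\end{proofof}

\begin{proofof}{Theorem \ref{th:main}}
We may assume $T\leqslant1$, since the control can be switched off once the state is zero. Consider the
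subspace of $L^1((0,T)\times\omega)$ formed by the restrictions of the functions $g(t)=e^{-tA}g^0$,
$g^0\in\V$. By \eqref{eq:obs}, the linear form $g\mapsto-\langle f^0,g(T)\rangle$ is well defined on this
subspace, with norm at most $e^{C/T}\norm{f^0}$. The Hahn--Banach theorem provides
$v\in L^\infty((0,T)\times\omega)$ with $\norm v_{L^\infty}\leqslant e^{C/T}\norm{f^0}$ and
\[
\int_0^T\!\!\int_\omega vg=-\langle f^0,g(T)\rangle\qquad\text{for all }g^0\in\V .
\]
Set $u(t,x)=v(T-t,x)$ for $x\in\omega$, and $u=0$ elsewhere. By \eqref{eq:duhamel} and the symmetry of
$e^{-tA}$,
\[
\langle f(T),g^0\rangle=\langle f^0,g(T)\rangle+\int_0^T\!\!\int_\omega u(s,x)\,g(T-s,x)\dd x\dd s=0
\qquad\text{for all }g^0\in\V .
\]
Since $\V$ is dense, $f(T)=0$.
\end{proofof}

\subsection{Boundary Control}

Lissy and Lourme also consider the system
\begin{equation}\label{eq:bsys}
\partial_tf+Lf=0,\qquad f(t,-1)=0,\quad f(t,1)=u(t),\qquad f(0)=f^0,
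\end{equation}
with the conditions \eqref{eq:trans} at the origin, in the state space $X=D(A^{1/2})'$. Let $(\phi_n)$
be an orthonormal basis of $L^2(-1,1)$ with $A\phi_n=\lambda_n\phi_n$. The weak solution of
\eqref{eq:bsys} is the function $f\in C^0([0,T];X)$ with $f(0)=f^0$ whose coefficients satisfy
\begin{equation}\label{eq:weak}
\frac{\mathrm d}{\mathrm dt}\langle f,\phi_n\rangle+\lambda_n\langle f,\phi_n\rangle=-\phi_n'(1)\,u(t)
\qquad\text{for all }n .
\end{equation}
These equations determine $f$ uniquely. We recover the boundary result of \cite[Section 4.2]{LL} by the
usual device of enlarging the domain. It requires Theorem \ref{th:main} on $(-1,2)$, which is a case of
Theorem \ref{th:general}.

\begin{theorem}\label{th:boundary}
Let $\nu\in(0,1)$, $T>0$ and $f^0\in X$. Some $u\in L^2(0,T)$ steers the solution of \eqref{eq:bsys} to
$f(T)=0$.
\end{theorem}

\begin{proofof}{Theorem \ref{th:boundary}}
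On $[0,T/2]$, take $u=0$ and $f(t)=e^{-tA}f^0$. Then $f(T/2)\in D(A)$. Let $\tilde A$ be defined like $A$,
but on $(-1,2)$. By extending the regular part of $f(T/2)$, we extend $f(T/2)$ to an element of
$D(\tilde A)$. Theorem \ref{th:general}, with $\omega=(1,2)$, gives a controlled trajectory $\tilde f$ on
$[T/2,T]$ joining this element to $0$. The operator $\tilde A$ is self-adjoint and bounded from below,
the initial state is in its domain, and the source is square integrable. Hence
\[
\tilde f\in L^2(T/2,T;D(\tilde A))\cap H^1(T/2,T;L^2(-1,2)).
\]
On $(T/2,T]$, let $f$ be the restriction of $\tilde f$ to $(-1,1)$, and let $u(t)=\tilde f(t,1)$. Then
$f\in C^0([0,T];X)$ and $f(T)=0$, and $u\in L^2(0,T)$ by \eqref{eq:graph} for $\tilde A$. On $(-1,1)$ we
have $\partial_tf+Lf=0$, and Green's formula \eqref{eq:green} gives
$\langle Lf,\phi_n\rangle=\lambda_n\langle f,\phi_n\rangle+u\,\phi_n'(1)$ for almost every $t$. This is
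\eqref{eq:weak}.
\end{proofof}

\section{Further comments and open problems}\label{s:comments}

\paragraph{Close eigenvalues.} For $\nu>\frac12$, the eigenvalues of $A$ come in pairs whose gap tends
to zero \cite[Section 3]{LL}. The moment method has to quantify this. Here the question does not arise,
because Proposition \ref{prop:lower} holds for all sums of eigenfunctions with one constant. In return,
we obtain neither the description of the spectrum nor the series formula for the control given in
\cite{LL}.

\paragraph{The case $c=-\frac14$.} Our theorems do not cover $\nu=0$, where the factor $\sin(\pi\nu)$
vanishes and $x^{1/2}\ln x$ replaces one of the two powers. A half-turn still acts differently on
$x^{1/2}$ and on $x^{1/2}\ln x$. We therefore expect the method to adapt, but we have not carried this out.

\paragraph{The singular Grushin equation.} The Fourier components of the equation studied in \cite{Mor}
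contain an additional potential $(n\pi)^2|x|^{2\gamma}$. The expansion \eqref{eq:series} then changes,
and the dependence of the cost on $n$ would have to be tracked. Our argument does not address this problem.

\appendix

\section{Other self-adjoint extensions}\label{app}

Let $\nu\in(0,1)$, let $I$ be a bounded open interval containing $0$, and let $M$ be any real
$2\times2$ matrix with $\det M=-1$. The matrix in \eqref{eq:M} is an example. Let $D_{\max}$ be the space
of functions \eqref{eq:dec}, with $I$ in place of $(-1,1)$. We denote by $A_{I,M}$ the restriction of $L$ to
\[
\{g\in D_{\max}:\ g=0\text{ on }\partial I,\ c^-(g)=Mc^+(g)\}.
\]
For $I=(-1,1)$, these are the coupled extensions of \cite[Appendix B]{LL}, written in the coordinates
$c^\pm$. Their semiboundedness and null controllability are left open in \cite[Section 5]{LL}.

\begin{theorem}\label{th:general}
Under these assumptions, $A_{I,M}$ is self-adjoint and bounded from below on $L^2(I)$. Theorem
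\ref{th:main} holds for this operator and every measurable $\omega\subset I$ with $|\omega|>0$, with a
constant $C$ that also depends on $I$ and $M$.
\end{theorem}

\begin{proofof}{Theorem \ref{th:general}}
\textbf{Step 1: self-adjointness.} This is standard (compare \cite[Sections 2.2 and 2.4]{Mor}). By
\cite[Proposition 3.1]{AA}, applied on each side of $0$, $D_{\max}$ is exactly the space of $g\in L^2(I)$
with $Lg\in L^2(I)$. So the adjoint of $A_{I,M}$ is a restriction of $L$ to a subspace of $D_{\max}$. For
$g,h\in D_{\max}$, integration by parts gives
\begin{equation}\label{eq:green}
\int_I(h\,Lg-g\,Lh)=\big[gh'-g'h\big]_{\inf I}^{\sup I}
+2\nu\det\big(c^+(g),c^+(h)\big)+2\nu\det\big(c^-(g),c^-(h)\big).
\end{equation}
The regular parts do not contribute at $0$, by the bounds stated after \eqref{eq:dec}. The right-hand
side is a non-degenerate skew-symmetric form in the eight numbers $g|_{\partial I}$, $g'|_{\partial I}$,
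$c^\pm(g)$, which can be prescribed freely. The conditions defining $A_{I,M}$ select a subspace of
dimension four, on which the form vanishes because $\det M=-1$. This subspace is therefore its own
orthogonal for the form, which means that $A_{I,M}$ is self-adjoint. Lemma \ref{lem:domain} now holds
with the same proof.

\medskip
\noindent\textbf{Step 2: lower bound.} If $g\in D(A_{I,M})$ and $c^+(g)=0$, then $g=g_r$, and Hardy's
inequality gives
\[
\int_Ig\,Lg=\int_I\Big(g'^2+\frac c{x^2}g^2\Big)\geqslant0 .
\]
Such functions form a subspace of codimension at most two in the domain. Hence there are at most two
negative eigenvalues, and the spectrum lies in $[-m,+\infty)$ for some $m\geqslant0$.

\medskip
\noindent\textbf{Step 3: controllability.} Sections \ref{s:cont} and 3.1 require three changes.
\begin{itemize}
\item For $\lambda\geqslant-m$ and $0<t\leqslant1$ we have
$|\lambda|^ke^{-t\lambda}\leqslant k!\,t^{-k}e^{t(|\lambda|-\lambda)}\leqslant e^{2m}k!\,t^{-k}$. So
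\eqref{eq:smooth} holds with an extra factor $e^{2m}$, which is absorbed in $C_R$ and $\alpha$.
Non-negativity was used only through \eqref{eq:smooth}.
\item The expansion \eqref{eq:series} holds whenever $x>0$ and $\pm x\in I$. In the proof of Proposition
\ref{prop:lower}, choose $\ell\geqslant1$ with $I\subset(-\ell,\ell)$ and take $e^{2\xi}=2B^2\ell^2$. Then
$|a_{j,k}^\pm|\leqslant C\mu\,(2\ell^2)^{-k}$, so that $|g(x)|\leqslant C\mu\,|x|^{\sigma_2}$ on
$I\setminus\{0\}$.
\item The reflection in the proof of Proposition \ref{prop:obs} turns $A_{I,M}$ into $A_{-I,M^{-1}}$,
which belongs to the same family.
\end{itemize}
The rest of the proof is unchanged.
\end{proofof}

\end{document}
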